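# InfoSAM in High Dimension: Condensation of the Adversary and a Fourth-Root Notion of Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** InfoSAM is a variant of sharpness-aware minimization (SAM) that divides each gradient entry by a one-sample estimate of its variance. This work determines what that estimate does when the dimension $d$ is large and the gradient noise is Gaussian. The perturbation condenses on a bounded number of coordinates, and its squared entries converge to the Poisson–Dirichlet law of index $1/4$. Its first-order loss increase is at most of order $d^{-1/2}$ times that of SAM. Over many steps, these sparse perturbations still produce an explicit regularizer. With label noise and Hessian $H$, it is $\sum_i H_{ii}^{1/4}$. Adding a stabilizing constant to the estimate changes the exponent to $1/2$ and then to $1$, at thresholds that we identify. The noise may be correlated and of rank far below $d$.

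## I. Introduction

SAM [1] evaluates the gradient at an adversarially perturbed model in order to favor flat solutions. The perturbation is computed from a stochastic gradient, so noise can weaken it [2]. Zhang, Li and Giannakis [3] call this adversarial model degradation (AMD). Their remedy is to divide each gradient entry by its variance, which we refer to as the *ideal rule*. Since the variances are unknown, their algorithm infoSAM uses the squared difference between the current gradient and its moving average. AdaBelief [4] averages the same quantity over time, whereas infoSAM uses one sample of it.

The convergence bound of [3] holds for every objective preconditioner, and so cannot distinguish infoSAM from the ideal rule. We ask *which adversary the one-sample estimate produces, and which sharpness that adversary reduces.*

The second question has been answered for other methods. Full-batch and single-example SAM reduce the top eigenvalue and the trace of the Hessian $H$, respectively [5]. Minibatch SAM has a drift that penalizes the expected norm of the stochastic gradient [6], [7]. Under label noise, SGD reduces $\operatorname{tr}H$ [8], while Adam reduces $\sum_iH_{ii}^{1/2}$ [9]; see [9] also for a tunable variant, and [10] for other memory lengths. The analyses of Adam concern a smooth preconditioner that averages many gradients. They do not cover infoSAM, whose preconditioner has infinite mean.

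**Table I.** Leading-order drift along the minimizers under label noise. The stabilizer $\delta$ is in units of the noise level, and $\gamma$ is the speed factor of Thm. 3.

| Perturbation | Regularizer | Order of $\gamma$ |
|---|---|---|
| **InfoSAM as in [3], or $\delta\ll1/d$** | $\sum_iH_{ii}^{1/4}$ | $1/d$ |
| **InfoSAM, $1/d\ll\delta\ll1$** | $\sum_iH_{ii}^{1/2}$ | $\sqrt{\delta/d}$ |
| **InfoSAM, $\delta\gg1$** | $\sum_iH_{ii}$ | $1/\sqrt d$ |
| SAM (baseline; cf. [6], [7]) | $\sum_iH_{ii}$ | $1/\sqrt d$ |
| Ideal rule (baseline) | $\sum_i\log H_{ii}$ | $1/\sqrt d$ |

We make three contributions.

- We find the limit law of infoSAM's perturbation, including the coordinates it selects. Measured by first-order loss increase, it aggravates AMD in high dimension.
- We derive the limiting dynamics of infoSAM along a manifold of minimizers and establish Table I.
- We give a regression problem in which infoSAM multiplies the Hessian trace by an arbitrarily large factor, while SAM lowers it from the same initialization.

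**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\partial$ denotes a Jacobian, and $\varphi$ is the standard normal density. A constant $K\ge1$ is fixed. A covariance matrix is *$k$-regular* if all its $k\times k$ principal submatrices have eigenvalues in $[1/K,K]$. Except in Thm. 2, limits are taken as $d\to\infty$ along an arbitrary sequence of instances, and $c,C>0$ do not depend on $d$.

## II. InfoSAM Recap

Let $g_t(\cdot)$ be the stochastic gradient of a loss $f$ at step $t$, and fix $\alpha\in(0,1)$. InfoSAM forms
$$m_t=\alpha m_{t-1}+(1-\alpha)g_t(x_t),\qquad \hat\sigma_t^2=(m_t-g_t(x_t))^2,$$
and perturbs the model along $g_t(x_t)/\hat\sigma_t^2$, with all operations entrywise. We allow a stabilizer $\alpha^2\delta^2\ge0$ to be added to $\hat\sigma_t^2$; the algorithm in [3] has $\delta=0$. Since $m_t-g_t(x_t)=\alpha(m_{t-1}-g_t(x_t))$, the update is
$$x_{t+1}=x_t-\eta\,g_t(x_t+\rho u_t),\qquad u_t=u(g_t(x_t),m_{t-1}),\tag{1}$$
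where
$$u(g,m)=\frac{v}{\|v\|},\qquad v_i=\frac{g_i}{(g_i-m_i)^2+\delta^2}.\tag{2}$$
We set $u=0$ where (2) is undefined. SAM uses $v=g$. The ideal rule uses $v_i=g_i/\sigma_i^2$, with $\sigma_i^2$ the variance of $g_i$. Scaling $(g,m,\delta)$ by a positive constant leaves $u$ unchanged, so we normalize the noise level to be of order one.

## III. Condensation of the Adversarial Model

This section studies one step conditionally on the past, so that $\mu=\nabla f(x_t)$ and $m=m_{t-1}$ are fixed. The Appendix contains all proofs.

### A. The limit law

Let $\varphi_i$ be the density of $g_i$, and define
$$w_i=|m_i|^{1/2}\varphi_i(m_i),\qquad W=\sum_iw_i .$$

**Assumption 1.** $g\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is 2-regular and $\|\Sigma\|=o(d)$.

**Assumption 2.** $\|m\|^2\le Kd$ and $W\ge d/K$.

As. 1 asks for comparable noise levels, no nearly duplicated coordinates, and a diverging effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$. It allows ranks as small as $C\log d$. As. 2 asks that $m$ be on the scale of the gradients it averages.

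Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $Y=\sum_j\tau_j^{-4}$. The law of $(\tau_j^{-4}/Y)_{j\ge1}$ is the Poisson–Dirichlet law $\mathrm{PD}(1/4,0)$, under which the expected sum of squares is $3/4$ [12].

**Theorem 1 (Condensation).** *Let As. 1–2 hold and $d\delta\to0$. Order the indices so that $|v_{i_1}|\ge|v_{i_2}|\ge\cdots$. Then, padding with zeros,*
$$\big(|v_{i_j}|/(2W)^2\big)_{j\ge1}\ \Longrightarrow\ (\tau_j^{-2})_{j\ge1}\quad\text{in }\ell_1 .$$
*In particular, $(u_{i_j}^2)_j\Rightarrow\mathrm{PD}(1/4,0)$ and $\|u\|_1=O_{\mathbb P}(1)$. Moreover, for every fixed $j$,*
$$\sum_i\big|\mathbb P(i_j=i)-w_i/W\big|\to0 .$$

Since $\max_iu_i^2\ge\sum_iu_i^4$, a single coordinate receives on average at least three quarters of the squared radius in the limit. The selected coordinates are those where $g_i$ happens to fall within $O(1/d)$ of $m_i$. The law of the ranked entries does not depend on $\alpha$, the covariance, or the signal-to-noise ratio.

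For i.i.d. coordinates, such limits follow from the classical theory of heavy-tailed sums [11]. The difficulty here is that As. 1 controls only pairs, and three coordinates need not have a joint density. We handle this by splitting off a small independent copy of the noise, a device borrowed from Biskup and Louidor [13] and Yakir and Zeitouni [14].

### B. Consequence for AMD

To first order, the perturbation raises the loss by $\rho\langle\mu,u\rangle$.

**Corollary 1.** *In the setting of Thm. 1, suppose $\|\mu\|_\infty\le K$ and $\|\mu\|^2\ge d/K$. Then infoSAM has $\langle\mu,u\rangle=O_{\mathbb P}(1)$. SAM and the ideal rule have $\langle\mu,u\rangle\ge c\sqrt d$ with probability tending to one.*

**A better moving average does not help.** The perfect estimate $m=\mu$ satisfies As. 2 under these conditions. The loss of alignment is caused by the one-sample denominator.

## IV. Sharpness Reduction via InfoSAM

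Weak perturbations can still accumulate over many steps. This section identifies their net effect.

### A. The slow flow

**Assumption 3.** $g_t(x)=\nabla f(x)+J(x)^\top\xi_t$, where $J=\partial h$, the maps $f:\mathcal U\to\mathbb R$ and $h:\mathcal U\to\mathbb R^n$ are smooth on an open set $\mathcal U\subset\mathbb R^d$, and the $\xi_t$ are i.i.d. $\mathcal N(0,I_n)$. The minimizers of $f$ form a smooth manifold $\mathcal M$. On $\mathcal M$, the rank of $\nabla^2f$ equals the codimension, and every column $J_i$ of $J$ is nonzero.

The noise covariance is $\Sigma=J^\top J$, and $\sigma_i=\|J_i\|$. The main example is interpolating regression with Gaussian label noise. There $h$ is the residual, $f=\frac12\|h\|^2$, and $g_t=\nabla\frac12\|h+\xi_t\|^2$. On $\mathcal M=\{h=0\}$ one has $\Sigma=H:=\nabla^2f$.

At a frozen point of $\mathcal M$, the stationary law of the gradient and the preceding average is
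$$g=J^\top\xi,\qquad m=\beta J^\top\xi',\qquad\beta^2=\frac{1-\alpha}{1+\alpha},\tag{3}$$
with $\xi,\xi'$ independent standard Gaussian vectors. Define
$$c_i=\mathbb E[u_i(g,m)\,\xi]\in\mathbb R^n,\qquad b=\sum_i(\partial J_i)^\top c_i ,$$
and let $P$ be the orthogonal projection onto the tangent space of $\mathcal M$.

**Theorem 2 (Slow flow).** *Fix $d$, $\delta$ and $T$, and let As. 3 hold with $x_0\in\mathcal M$ and $m_{-1}=0$. Suppose that all solutions of*
$$\dot X=-(Pb)(X),\qquad X(0)=x_0\tag{4}$$
*stay in a compact set $\mathcal K\subset\mathcal M$ up to time $T$. If $\rho\to0$ and $\eta/\rho\to0$, then*
$$\inf_{X\text{ solves }(4)}\ \sup_{s\le T}\big\|x_{\lfloor s/(\eta\rho)\rfloor}-X(s)\big\|\to0\quad\text{in probability}.$$
*The same holds for SAM and the ideal rule, with their own $u$.*

The proof adapts the projection method of [8], [5]. The harder task is to evaluate $b$.

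### B. The regularizer

**Assumption 4.** For a fixed integer $k\ge8$, $\Sigma$ is $(2k+1)$-regular and $\|\Sigma\|\le Kd^{1-8/k}$.

For example, As. 4 holds with high probability when $J$ has independent $\mathcal N(0,1/n)$ entries and $n\ge d^{8/k}$. It is preserved, with a larger $K$, when columns are rescaled by factors bounded above and below. Any polynomial degree of overparameterization is therefore allowed.

**Theorem 3 (Regularizer).** *Under (3) and As. 4,*
$$c_i=\gamma\,\psi(\sigma_i)\Big(\frac{J_i}{\sigma_i}+r_i\Big),\qquad\max_i\|r_i\|\to0,$$
*with $\psi$ and $\gamma$ as follows.*

*(a) If $d\delta\to0$, then*
$$\psi(s)=s^{-1/2},\qquad\gamma=\frac{\sqrt{1-\alpha}\;\Gamma(1/4)^2}{4\sqrt\pi\,\Gamma(3/4)^2}\cdot\frac1{\sum_l\sigma_l^{-1/2}} .$$

*(b) If $d\delta\to\infty$, then, with $\zeta,\zeta'$ independent standard normals,*
$$\psi(s)=\mathbb E\,\frac{s\zeta^2}{s^2(\zeta-\beta\zeta')^2+\delta^2},\qquad\gamma=(\mathbb E\|v\|^2)^{-1/2}.$$
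*If also $\delta\to0$, one may instead take $\psi=1$ and $\gamma\asymp\sqrt{\delta/d}$. If $\delta\to\infty$, one may take $\psi(s)=s$ and $\gamma\asymp d^{-1/2}$.*

*(c) SAM has $\psi(s)=s$, and the ideal rule has $\psi(s)=1/s$. Both have $\gamma\asymp d^{-1/2}$.*

To interpret Thm. 3, set $R=\sum_i\int_1^{\sigma_i}\psi(s)\,ds$. Since $\nabla\sigma_i=(\partial J_i)^\top J_i/\sigma_i$,
$$b=\gamma\Big(\nabla R+\sum_i\psi(\sigma_i)(\partial J_i)^\top r_i\Big).\tag{5}$$
Let $\Lambda$ be the largest norm of the last sum over all choices with $\|r_i\|\le1$. Wherever As. 4 holds along (4),
$$\frac{dR}{ds}\le-\gamma\,\|P\nabla R\|\,\big(\|P\nabla R\|-o(\Lambda)\big).$$
Thus $R$ decreases until its gradient on $\mathcal M$ is negligible relative to $\Lambda$. Substituting $\sigma_i^2=H_{ii}$ gives Table I, up to constants.

**Origin of the fourth root.** In stationarity, $|m_i|$ scales as $\sigma_i$ and $\varphi_i$ as $1/\sigma_i$. Thm. 1 therefore selects coordinate $i$ at a rate proportional to $\sigma_i^{-1/2}$. Each selection moves the model, on average, along $-\nabla\sigma_i$, and $\sigma_i^{-1/2}\nabla\sigma_i=2\nabla H_{ii}^{1/4}$.

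**The stabilizer changes the objective.** The first transition occurs when $\delta$ is only $1/d$ times the noise level. Adding $\varepsilon$ to $\hat\sigma_t^2$ corresponds to $\delta=\sqrt\varepsilon/\alpha$, so the small values of $\alpha$ used in [3] would magnify any such constant. No stabilizer is reported in [3], and we make no claim about the regime of its experiments.

## V. Case Study

Consider label-noise regression with residual $h(x)=A\phi(x)-y$. Here $\phi$ is smooth with $\phi'>0$ on an open interval and acts entrywise. The matrix $A$ has full row rank and unit columns, and $A^\top A$ satisfies As. 4. The choice $\phi(x)=x^2$ on $(0,\infty)$ gives a diagonal linear network. Fix a compact subinterval $\mathcal I$.

**Corollary 2 (Trajectories).** *In each row of Table I, $b_i=(1+o(1))\gamma\,\partial_iR$, uniformly in $i$ and $x\in\mathcal M\cap\mathcal I^d$. Let $X$ be a solution of (4), reparameterized by the clock $\int\gamma\,ds$. Let $X^R$ solve $\dot X^R=-P\nabla R$ from the same point. On bounded time intervals, $\|X-X^R\|=o(\sqrt d)$ for as long as both remain in $\mathcal I^d$.*

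The exponent can change the outcome substantially. Fix an integer $Q\ge2$ and let $d=(Q+1)d_0$. Let $\nu\in\mathbb R^d$ have $Qd_0$ entries equal to $1$ and $d_0$ entries equal to $-1$. Take $\phi=\log$, $y=0$, $x_0=\mathbf 1$, and $A\in\mathbb R^{(d-1)\times d}$ with
$$A^\top A=\tfrac d{d-1}\big(I-\nu\nu^\top/d\big).$$

**Corollary 3 (Separation).** *Fix $\varepsilon>0$ and one of the regimes below. For every large $d$ there is $T_0$ with the following property. For each $T\ge T_0$, with probability tending to one as $\rho\to0$ and $\eta/\rho\to0$, the ratio $\operatorname{tr}H(x_{\lfloor T/(\eta\rho)\rfloor})/\operatorname{tr}H(x_0)$ is within $\varepsilon$ of*
$$\begin{cases}Q-1+1/Q&\text{if }d\delta\to0,\\ 1&\text{if }d\delta\to\infty\text{ and }\delta\to0,\\ 2\sqrt Q/(Q+1)&\text{if }\delta\to\infty,\text{ and for SAM.}\end{cases}$$

The ideal rule also increases the trace in this example, but its regularizer has no minimizer on $\mathcal M$.

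## VI. Conclusions

A one-sample variance estimate turns infoSAM into a random sparse perturbation with a fourth-root regularizer, and its stabilizer selects among the exponents $1/4$, $1/2$ and $1$. The results assume Gaussian noise with comparable coordinate variances, and the dynamics are taken in the limit $\eta\ll\rho\ll1$. The window $\delta\asymp1/d$ and the effect on test error are not treated.

## Appendix: Missing Proofs

Put $\kappa=(K\|\Sigma\|/d)^{1/2}$. Then $\kappa\to0$ under As. 1, and $\kappa^k\le Cd^{-4}$ under As. 4. From $\Sigma^2\preceq\|\Sigma\|\Sigma$ we get
$$\sum_l\Sigma_{il}^2\le\kappa^2d,\qquad\sum_l|\Sigma_{il}|\le\kappa d.\tag{6}$$
We repeatedly use the following elementary fact.

**(G)** Consider Gaussian densities in bounded dimension, with bounded mean and covariance eigenvalues in $[c,K]$. The density at $z$, and its derivatives of any fixed order in the mean and covariance, are bounded by $Ce^{-\|z\|^2/(4K)}$. For arbitrary means, they are bounded by $C$.

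### A. Useful lemmas

**Lemma 1.** *Let As. 1 hold and fix $M$. Let $\chi_i:\mathbb R\to[0,1]$ be measurable and vanish outside $[m_i-M/d,\,m_i+M/d]$. Then*
$$\mathbb E\prod_i\big(1-\chi_i(g_i)\big)-\exp\Big(-\sum_i\mathbb E\chi_i(g_i)\Big)\to0 .$$

*Proof.* Fix $L\ge2M+2$; constants below do not depend on $L$. With $\theta=L/d$, write $g=g^\circ+\theta y$, where $g^\circ\sim\mathcal N(\mu,(1-\theta^2)\Sigma)$ and $y\sim\mathcal N(0,\Sigma)$ are independent.

The quantity $q_i=\mathbb E[\chi_i(g_i)\mid g^\circ]$ is a function of $g_i^\circ$. It is at most $C/L$, and its Lebesgue integral is at most $2M/d$. By (G), $\mathbb Eq_i\le C/d$ and $|\operatorname{Cov}(q_i,q_l)|\le C|\Sigma_{il}|/d^2$ for $i\ne l$. Hence
$$\mathbb E\sum_iq_i^2\le C/L,\qquad\operatorname{Var}\sum_iq_i\le C/L+C\kappa.\tag{7}$$

Let $I=\{i:|g_i^\circ-m_i|\le L^2/d\}$. If $i\notin I$ and $\chi_i(g_i)\ne0$, then $|y_i|\ge L/2$. Conditioning on $y$ gives
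$$\mathbb E\sum_{i\notin I}q_i=\mathbb E\sum_{i\notin I}\chi_i(g_i)\le\sum_i\frac Cd\,\mathbb P(|y_i|\ge L/2)\le\frac CL .$$

Given $g^\circ$, the law of $y_I$ is within total variation $C\sum_{i\ne l\in I}|\Sigma_{il}|$ of the product of its marginals. Indeed, if its correlation matrix has off-diagonal part $E$ with $\|E\|_F\le1/2$, the relative entropy is at most $\|E\|_F^2$, and Pinsker's inequality applies. Otherwise the bound is trivial. Since $\mathbb P(i,l\in I)\le CL^4/d^2$, this distance has expectation at most $CL^4\kappa$.

It follows that $\mathbb E\prod_i(1-\chi_i(g_i))$ and $\mathbb E\prod_i(1-q_i)$ differ by at most $C/L+CL^4\kappa$. Also, $|\prod_i(1-q_i)-e^{-\sum_iq_i}|\le\sum_iq_i^2$. By (7), the absolute difference in the lemma has limit superior at most $CL^{-1/2}$. Let $L\to\infty$. ∎

**Lemma 2.** *Let $y,y'$ be independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has size at most $d$, is $2k$-regular, and satisfies (6) with $\kappa\le1$. Let $t\in[1/d,1]$, and let $E_l\subset\mathbb R^2$ have area at most $Ct$. Then $N=\#\{l:(y_l,y_l')\in E_l\}$ satisfies*
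$$\mathbb E(N-\mathbb EN)^{2k}\le C\big((dt)^k+(dt)^{2k}\kappa^k\big).$$

*Proof.* Let $D_l$ be the centered indicator of $(y_l,y_l')\in E_l$. A term in the expansion of $\mathbb E(\sum_lD_l)^{2k}$ has the form $\mathbb E\prod_{l\in I}D_l^{n_l}$, with $n_l\ge1$ and $\sum_ln_l=2k$. Let $I_1=\{l:n_l=1\}$, so that $|I|\le k+|I_1|/2$.

For $\theta\in[0,1]^{I_1}$, set $\theta_l=1$ on $I\setminus I_1$, and multiply each off-diagonal entry $\Sigma_{ll'}$ of $\Sigma_{II}$ by $\theta_l\theta_{l'}$. With $\Theta=\operatorname{diag}(\theta)$, the new matrix is
$$\Theta\Sigma_{II}\Theta+(\mathrm{Id}-\Theta^2)\operatorname{diag}(\Sigma_{II}),$$
so its eigenvalues remain in $[1/K,K]$. Let $F(\theta)$ be the value of the term under this covariance. It vanishes whenever some $\theta_l=0$. Thus $F(\mathbf 1)$ is the integral over $[0,1]^{I_1}$ of the mixed derivative of $F$ in all its variables.

Differentiate the density. Each summand of the chain rule contains a product of off-diagonal entries whose index pairs, viewed as edges, cover $I_1$. After dropping bounded factors we may keep a minimal cover, which is a forest with at least $|I_1|/2$ edges. Moreover, $\int|D_l|^{n_l}e^{-\|z\|^2/(4K)}dz\le Ct$. By (G),
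$$|F(\mathbf 1)|\le Ct^{|I|}\sum_{\text{such forests}}\ \prod_{\text{edges }ll'}|\Sigma_{ll'}| .$$
Sum over the indices by removing leaves one at a time and using (6). Each of the finitely many multiplicity patterns contributes at most
$$C(dt)^{|I|}\kappa^{|I_1|/2}\le C(dt)^k(dt\kappa)^{|I_1|/2}\le C(dt)^k\big(1+(dt\kappa)^k\big).\qquad∎$$

The next lemma concerns (3) under As. 4. Fix $i$, write $\omega_l=(g_l,m_l)$, and let $\mathbb P_i,\mathbb E_i$ denote conditioning on $\omega_i$. Under $\mathbb P_i$, the vectors $g_{-i}$ and $m_{-i}$ are independent Gaussians with covariances $\tilde\Sigma$ and $\beta^2\tilde\Sigma$, where
$$\tilde\Sigma_{ll'}=\Sigma_{ll'}-\Sigma_{li}\Sigma_{l'i}/\sigma_i^2,\qquad\mathbb E_i\omega_l=\Sigma_{li}\,\omega_i/\sigma_i^2 .$$
The Schur complement $\tilde\Sigma$ is $2k$-regular. Its norm is at most $\|\Sigma\|$, so it satisfies (6). Define
$$S=\sum_{l\ne i}v_l^2,\qquad\bar\delta=\max(\delta,1/d),\qquad t_0=\min(\bar\delta,1),\qquad B^2=d\,t_0\,\bar\delta^{-4},$$
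and $\|F\|_*=\int_{\mathbb R^2}|F(\omega)|e^{-\|\omega\|^2/(4K)}d\omega$.

**Lemma 3.** *(i) If $\|F_l\|_*\le A_1$ and $\|F_l^2\|_*\le A_2$ for all $l$, then for $\|\omega_i\|\le M$,*
$$\mathbb E_i\Big(\sum_{l\ne i}\big[F_l(\omega_l)-\mathbb EF_l(\omega_l)\big]\Big)^2\le C_M\big(dA_2+\kappa d^2A_1^2\big).$$

*(ii) There is an event $\mathcal E$ such that $\mathbb E_i[B^2S^{-1}\mathbf 1_{\mathcal E}]\le C$ for all $\omega_i$, and $\mathbb P_i(\mathcal E^c)\le Cd^{-4}$ whenever $\|\omega_i\|\le1/\kappa$. In particular, $\mathbb P(\mathcal E^c)\le Cd^{-4}$.*

*Proof.* (i) By (G), conditioning changes the mean of $F_l$ by at most $C_M|\Sigma_{li}|A_1$. The conditional variances are at most $C_MA_2$, and the conditional covariances are at most $C_M|\tilde\Sigma_{ll'}|A_1^2$. Sum these bounds using (6).

(ii) By (6), at least $d/2$ indices $l\ne i$ have $|\Sigma_{li}|\le2\kappa$. Let $N(t)$ count those among them with $1\le g_l\le2$ and $|g_l-m_l|\le t$. When $\|\omega_i\|\le1/\kappa$, their conditional means are bounded, so $\mathbb E_iN(t)\ge2c\,dt$ for $t\in[1/d,1]$. Lemma 2 gives
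$$\mathbb P_i\big(N(t)\le c\,dt\big)\le C\big((dt)^{-k}+\kappa^k\big)\le C(dt)^{-4}.$$
Let $\mathcal E=\{\|\omega_i\|\le1/\kappa,\ N(1)>cd\}$, and note that $S\ge N(t)/(t^2+\delta^2)^2$.

If $\delta\ge1$, then $S\ge cB^2/4$ on $\mathcal E$. Otherwise, taking $t=s\bar\delta$ yields
$$\mathbb P_i\big(B^2/S>Cs^3,\ \mathcal E\big)\le Cs^{-4}\qquad\text{for }1\le s\le1/\bar\delta .$$
For larger $s$ this event is empty. Integrating the tail proves the claim. ∎

### B. Proof of Theorem 1 and Corollary 1

As. 2 gives $W\asymp d$. Put $V_i=|v_i|/(2W)^2$ and $p_i=w_i/W$. Since $|v_i|\le|m_i|(g_i-m_i)^{-2}+|g_i-m_i|^{-1}$ and $\varphi_i\le C$,
$$\mathbb P(V_i>x)\le\frac{C|m_i|^{1/2}}{d\sqrt x}+C\min\Big(1,\frac1{d^2x}\Big).\tag{8}$$
Using $\min(1,a)\le\sqrt a$, and then integrating in $x$, we obtain
$$\sum_i\mathbb P(V_i>x)\le\frac C{\sqrt x},\qquad\mathbb E\sum_iV_i\mathbf 1\{V_i\le x\}\le C\sqrt x.\tag{9}$$

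Take arbitrary index sets $\mathcal A=\mathcal A_d$, and pass to a subsequence on which $\sum_{i\in\mathcal A}p_i\to a$. Let $F,F'\ge0$ be continuous with compact support in $(0,\infty)$. Set $F_i=F$ for $i\in\mathcal A$ and $F_i=F'$ otherwise, and let $\chi_i(g_i)=1-e^{-F_i(V_i)}$.

First consider the indices with $1/M\le|m_i|\le M$. For these, $\chi_i$ is supported within $C_M/d$ of $m_i$. Substituting $g_i=m_i\pm t|m_i|^{1/2}/(2W)$ gives, for each $t>0$,
$$V_i=\frac{|g_i|}{t^2|m_i|+4W^2\delta^2}\to t^{-2}$$
uniformly over these indices. The densities $\varphi_i$ are uniformly Lipschitz, so
$$\mathbb E\chi_i(g_i)=p_i\int_0^\infty\big(1-e^{-F_i(t^{-2})}\big)dt+o(1/d).$$

Over the remaining indices, $\sum|m_i|^{1/2}\le CdM^{-1/2}$ by As. 2. By (8), they contribute at most $CM^{-1/2}+o(1)$ to both $\sum_i\mathbb E\chi_i$ and $\sum_ip_i$. Apply Lemma 1 to the first group and let $M\to\infty$. This yields
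$$\mathbb Ee^{-\sum_iF_i(V_i)}\to\exp\Big(-\int_0^\infty\big[a(1-e^{-F(t^{-2})})+(1-a)(1-e^{-F'(t^{-2})})\big]dt\Big).$$

The limit is the Laplace functional of $\{\tau_j^{-2}\}$, with each point marked independently with probability $a$. The first bound in (9) prevents points from escaping to infinity. Hence any fixed number of the largest $V_i$ converge jointly with their marks. The second bound in (9) upgrades this to convergence in $\ell_1$, and the claims on $u$ follow by continuous mapping.

We also obtain $\mathbb P(i_j\in\mathcal A)-\sum_{i\in\mathcal A}p_i\to0$. Since the sets were arbitrary, this is convergence in total variation. ∎

For Corollary 1, infoSAM satisfies $|\langle\mu,u\rangle|\le K\|u\|_1=O_{\mathbb P}(1)$. The two baselines have $v=Dg$, with $D$ diagonal and $I/K\preceq D\preceq KI$. Both $\langle\mu,v\rangle$ and $\|v\|^2$ then have mean of order $d$ and variance $O(d\|\Sigma\|)=o(d^2)$. Chebyshev's inequality concludes the proof. ∎

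### C. Proof of Theorem 2

Constants here may depend on the fixed instance. Let $\Phi(x)$ be the limit of the gradient flow of $f$ started at $x$. We use the following facts from [8] and [5, Sec. 3]. Near $\mathcal M$, the map $\Phi$ is $C^2$, takes values in $\mathcal M$, and satisfies $\partial\Phi\,\nabla f=0$. On $\mathcal M$, one has $\Phi(x)=x$, $\partial\Phi=P$, and $\partial\Phi\,\nabla^2f=0$.

Choose $r>0$ so that the closed $2r$-neighborhood of $\mathcal K$ lies in this domain. Let $t^*$ be the first exit from the $r$-neighborhood, capped at $\lfloor T/(\eta\rho)\rfloor$. Modify $f,h,\Phi$ outside the larger neighborhood to have compact support. For small $\rho$, this does not affect the iterates up to $t^*$.

With $\bar\xi_t=1+\|\xi_t\|$, Taylor's formula gives
$$x_{t+1}-x_t=-\eta\Big[\nabla f+J^\top\xi_t+\rho\nabla^2f\,u_t+\rho\sum_iu_{t,i}(\partial J_i)^\top\xi_t+O(\rho^2\bar\xi_t)\Big].\tag{10}$$
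These steps are uniformly $o_{\mathbb P}(1)$. By Young's inequality,
$$f(x_{t+1})-f(x_t)\le-\eta\langle\nabla f,J^\top\xi_t\rangle+C(\eta\rho^2+\eta^2)\bar\xi_t^2 .$$
The first terms sum to a martingale of variance $O(\eta/\rho)$. The second terms have total expectation $O(\rho+\eta/\rho)$. Doob's inequality shows that $\max_{t\le t^*}f(x_t)\to\min f$ in probability. By compactness, $\max_{t\le t^*}\|x_t-\Phi(x_t)\|=o_{\mathbb P}(1)$.

Expand $\Phi$ along (10). The martingale and the remainders obey the same bounds, and $\partial\Phi\,\nabla^2f$ is uniformly $o_{\mathbb P}(1)$. Hence, uniformly in $t\le t^*$,
$$\Phi(x_t)=x_0-\eta\rho\sum_{s<t}G_s+o_{\mathbb P}(1),\tag{11}$$
where $G_s=G(x_s,m_{s-1},\xi_s)$ and
$$G(x,m,\xi)=\partial\Phi\sum_iu_i(\nabla f+J^\top\xi,m)\,(\partial J_i)^\top\xi .$$

It remains to average over $m$. Note that $\|G_s\|\le C\|\xi_s\|$ and $\mathbb E\|m_s\|^2\le C$. For a fixed lag $L$, define the bounded function
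$$\bar G(x,m)=\mathbb E[G_{s+L}\mid x_s=x,\ m_{s-1}=m].$$
The sum $\eta\rho\sum_s(G_{s+L}-\bar G(x_s,m_{s-1}))$ splits into $L+1$ martingales of variance $O(\eta\rho)$. Shifting the summation index by $L$ costs $o_{\mathbb P}(1)$. We may thus replace $G_s$ by $\bar G(x_s,m_{s-1})$ in (11).

Let $\eta,\rho\to0$ and $(x,m)\to(x^\circ,m^\circ)$ with $x^\circ\in\mathcal M$. Dominated convergence gives
$$\bar G(x,m)\to\mathbb E\,G\big(x^\circ,\ \alpha^Lm^\circ+\beta\sqrt{1-\alpha^{2L}}\,J(x^\circ)^\top\xi',\ \xi\big).$$
Indeed, $u$ is almost surely continuous at the limiting arguments, because every $\sigma_i>0$. For the same reason, the limit is jointly continuous in $(x^\circ,m^\circ,\alpha^L)$. At $\alpha^L=0$ it equals $(Pb)(x^\circ)$, which is therefore continuous.

The expected fraction of steps with $\|m_{s-1}\|>M$ is at most $C/M^2$. Letting $\eta,\rho\to0$, then $L\to\infty$, and then $M\to\infty$, we conclude that (11) holds with $(Pb)(\Phi(x_s))$ in place of $G_s$.

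Finally, take any sequence of sample paths on which all these errors vanish. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a solution of (4), up to the limiting stopping time. This solution stays in $\mathcal K$, so eventually no exit occurs. The theorem follows. ∎

### D. Proof of Theorem 3

Take any sequence of indices $i=i_d$ and unit vectors $e=e_d\perp J_i$. The variable $Z=\langle e,\xi\rangle$ is standard normal and independent of $\omega_i$. Since $g_i=\langle J_i,\xi\rangle$, it suffices to prove
$$\mathbb E[u_ig_i]=(1+o(1))\,\gamma\sigma_i\psi(\sigma_i),\qquad\mathbb E[u_iZ]=o\big(\gamma\psi(\sigma_i)\big).\tag{12}$$
By Lemma 3(ii) and Cauchy–Schwarz, $\mathcal E^c$ contributes $O(d^{-2})$ to both expectations. This is negligible, since $\gamma\psi(\sigma_i)\ge c/d$ in each case below. Write $a_p=\mathbb E[|\beta\zeta|^p\varphi(\beta\zeta)]$.

**Part (a).** Set
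$$\bar W=a_{1/2}\sum_l\sigma_l^{-1/2},\qquad\hat S=S/(2\bar W)^4 .$$
We first show that, for any bounded sequence of values $\omega_i$ and any bounded continuous $F$,
$$\mathbb E_iF(\hat S)\to\mathbb EF(Y),\qquad\mathbb E_i[ZF(\hat S)]\to0.\tag{13}$$

Fix $\theta\in\mathbb R$ and tilt $\mathbb P_i$ by $e^{\theta Z-\theta^2/2}$, which shifts $\xi$ by $\theta e$. The vector $g_{-i}$ remains independent of $m_{-i}$, with covariance $\tilde\Sigma$ and means
$$\mu_l=\Sigma_{li}g_i/\sigma_i^2+\theta\langle J_l,e\rangle .$$
These satisfy $\|\mu\|^2=O(\|\Sigma\|)=o(d)$. By (G), the tilted conditional density $\tilde\varphi_l$ of $g_l$ differs from its unconditional density $\varphi_l$ by at most $C(|\mu_l|+\Sigma_{li}^2)$. Therefore
$$\sum_{l\ne i}|m_l|^{1/2}\tilde\varphi_l(m_l)=\sum_{l\ne i}|m_l|^{1/2}\varphi_l(m_l)+o_{\mathbb P}(d)=\bar W+o_{\mathbb P}(d),$$
where the last step is Lemma 3(i). That lemma also gives $\|m_{-i}\|^2\le Cd$ with probability tending to one.

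Thm. 1 thus applies conditionally on $m_{-i}$, with a larger $K$, and gives $\hat S\Rightarrow Y$ under every tilt. The case $\theta=0$ is the first claim in (13). For the second, subtracting the untilted limit gives
$$\limsup\big|\mathbb E_i[ZF(\hat S)]\big|\le\|F\|_\infty\,\mathbb E\Big|Z-\frac{e^{\theta Z-\theta^2/2}-1}{\theta}\Big|,$$
and the right side vanishes as $\theta\to0$.

Now integrate over $\omega_i$, substituting $g_i=m_i+z/(2\bar W)$. In these variables,
$$u_i=\frac{g_i}{\sqrt{g_i^2+(z^2+4\bar W^2\delta^2)^2\hat S}} .$$
Here $B^2=d^4\asymp\bar W^4$, so Lemma 3(ii) and Cauchy–Schwarz yield
$$\mathbb E_i\big[(1+|Z|)\,|u_i|\mathbf 1_{\mathcal E}\big]\le C\min(1,|g_i|/z^2).$$
Since $(1+|g_i|)^2\varphi_i(g_i)\le C$, the integrands of $2\bar W\,\mathbb E[u_ig_i\mathbf 1_{\mathcal E}]$ and $2\bar W\,\mathbb E[u_iZ\mathbf 1_{\mathcal E}]$ in $(m_i,z)$ are dominated by $Ce^{-cm_i^2}\min(1,z^{-2})$.

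Pass to a subsequence on which $\sigma_i\to\sigma$. For fixed nonzero $m_i$ and $z$, the expression for $u_i$ converges uniformly as a function of $\hat S\ge0$. By (13) and dominated convergence, $\bar W\,\mathbb E[u_iZ]\to0$. With $m=\sigma\beta\zeta$ independent of $Y$, we likewise get
$$2\bar W\,\mathbb E[u_ig_i]\to\mathbb E\Big[\frac{\varphi(\beta\zeta)}{\sigma}\int_{\mathbb R}\frac{m^2\,dz}{\sqrt{m^2+z^4Y}}\Big]=2\sigma^{1/2}a_{3/2}\,\mathbb E[Y^{-1/4}]\int_0^\infty\frac{dt}{\sqrt{1+t^4}} .$$

The last integral equals $\Gamma(1/4)^2/(4\sqrt\pi)$. From $\mathbb Ee^{-sY}=\exp(-\Gamma(3/4)s^{1/4})$ we get $\mathbb EY^{-1/4}=4/(\Gamma(1/4)\Gamma(3/4))$. Since $\beta^2/(1+\beta^2)=(1-\alpha)/2$, Gaussian moments give
$$\frac{a_{3/2}}{a_{1/2}}=\frac{\sqrt{1-\alpha}\;\Gamma(1/4)}{4\,\Gamma(3/4)} .$$
Multiplying these constants proves (12) with the stated $\gamma$.

**Part (b).** View $v_l$ as a function of $\omega_l$. Integrating first in $g_l-m_l$ gives, for $p\in\{1,2,4\}$,
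$$\|v_l^p\|_*\asymp\mathbb E|v_l|^p\asymp t_0\delta^{-2p},\qquad\mathbb E[v_lg_l]=\sigma_l\psi(\sigma_l)\asymp t_0\delta^{-2}.\tag{14}$$
Thus $\gamma\asymp1/B$ and $\gamma\psi(\sigma_i)\asymp\sqrt{t_0/d}$.

For bounded $\omega_i$, Lemma 3(i) yields
$$\mathbb E_i(\gamma^2S-1)^2\le C\big((dt_0)^{-1}+\kappa\big)\to0,$$
and $\gamma^2v_i^2\le C/(dt_0)\to0$. Hence $U=1/(\gamma\|v\|)$ tends to one in $\mathbb P_i$-probability. Lemma 3(ii) gives $\mathbb E_i[U^2\mathbf 1_{\mathcal E}]\le C$ for all $\omega_i$. Consequently,
$$\Delta(\omega_i)=\mathbb E_i\big[(1+|Z|)\,|U\mathbf 1_{\mathcal E}-1|\big]$$
is uniformly bounded and tends to zero uniformly on bounded sets.

By (14) and Gaussian decay,
$$\mathbb E\big[|v_i|(1+|g_i|)\mathbf 1\{\|\omega_i\|\ge M\}\big]\le Ce^{-cM^2}t_0\delta^{-2}\qquad(M\ge0).$$
It follows that $\mathbb E[|v_i|(1+|g_i|)\Delta]=o(t_0\delta^{-2})$. Since $u_i=\gamma Uv_i$, we may replace $u_i$ by $\gamma v_i$ in (12). The claim then follows from (14) and $\mathbb E[v_iZ]=0$.

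As $\delta\to0$, the kernel $s\delta/(s^2z^2+\delta^2)$ has mass $\pi$ and concentrates at $z=0$, so $\delta\psi(s)\to\pi a_2$. As $\delta\to\infty$, we have $\delta^2\psi(s)\to s$. Both limits are uniform on compact subsets of $(0,\infty)$. Absorbing the factors that do not depend on $s$ into $\gamma$ gives the two special cases.

**Part (c).** For both baselines, (14) holds with $t_0$ and $\delta$ replaced by $1$. On $\mathcal E$, at least $cd$ coordinates have $g_l\ge1$, so $S\ge c'd$. The proof of (b) therefore applies with $B^2=d$. ∎

### E. Proof of Corollaries 2 and 3

Let $A_i$ be the $i$th column of $A$. Then $J_i=\phi'(x_i)A_i$ and $\sigma_i=\phi'(x_i)$, so As. 4 holds uniformly on $\mathcal I^d$. Equation (5) becomes
$$b_i=\gamma\,\psi(\sigma_i)\phi''(x_i)\big(1+\langle A_i,r_i\rangle\big)=(1+o(1))\gamma\,\partial_iR .$$

The normal space of $\mathcal M$ is the range of $\operatorname{diag}(\phi')A^\top$. Let $\vartheta$ be a primitive of $1/\phi'$, and set $q=\psi(\phi')\phi''/\phi'$. On the new clock,
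$$\frac d{ds}\vartheta(X)=-q(X)+e+A^\top\lambda,\qquad\|e\|=o(\sqrt d),$$
for some $\lambda(s)$. The path $X^R$ satisfies the same equation with $e=0$ and its own $\lambda$.

Integrate the two equations, subtract, and take the inner product with $\phi(X)-\phi(X^R)\in\ker A$. On $\mathcal I$, the functions $\phi$ and $\vartheta$ are increasing and bi-Lipschitz, and $q$ is Lipschitz. Hence
$$\|X(s)-X^R(s)\|\le C\int_0^s\big(\|X-X^R\|+\|e\|\big)\,ds',$$
and Gronwall's inequality proves Corollary 2.

In the example of Corollary 3, As. 4 holds with $k=8$ for large $d$. The manifold is the curve $\{e^{\theta\nu}:\theta\in\mathbb R\}$, on which $H_{ii}=e^{-2\theta\nu_i}$. Write $\psi(s)=s^{2p-1}$, where $p=1/4,\,1/2,\,1$ in the three regimes. By Corollary 2, uniformly for $\theta\in[-1,1+\log Q]$, the velocity $\dot\theta$ under (4) is a positive multiple of
$$(1+o(1))\,Qe^{-2p\theta}-(1+o(1))\,e^{2p\theta}.$$
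For large $d$ this interval is therefore invariant. Every solution started at $0$ enters a prescribed neighborhood of $\theta_p=(\log Q)/(4p)$ by some common time $T_0$, and remains there. At $\theta_p$, the trace ratio is
$$\frac{Q^{1-1/(2p)}+Q^{1/(2p)}}{Q+1},$$
which takes the three stated values. Thm. 2 transfers this conclusion to the iterates. ∎
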